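# A Sharp Hausdorff Content Threshold for Gross Errors in Non-Stationary Generalized Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a set-valued variational inequality in $\mathbb R^n$ that is known only through approximations, and we allow the approximate cost mappings to be arbitrarily wrong on unknown sets $E_k$. All mappings are upper semicontinuous with convex compact values. Under Konnov's assumptions on the constraints and a coercivity condition, a matching rule selects solutions of the penalized problems whose limit points lie within $2\limsup \ell(E_k)$ of the solution set, where $\ell$ is the one-dimensional Hausdorff content. No concordance of parameters is needed. For every deterministic method, a Hausdorff content that vanishes on segments is insufficient, and the factor cannot be less than $1.8622\ldots$; this factor is attained for $n=1$. For continuous mappings on bounded sets with errors in $W^{1,p}$, where $n\ge3$ and $1\le p<n$, convergence without concordance is possible exactly when $p>n-1$. For $n\geq2$ and bounded feasible sets, open error sets with shrinking components can be tolerated in the single-valued case but not in the set-valued case.

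**Keywords** Variational inequality · Non-stationarity · Set-valued mappings · Penalty method · Hausdorff content · Lower bounds

**Mathematics Subject Classifications** 90C33 · 47J20 · 65J20 · 47H11 · 28A78

## 1 Introduction

Given a convex closed set $D\subseteq\mathbb R^n$ and a set-valued mapping $G$, the *generalized variational inequality* (GVI) asks for a point $x^*\in D$ such that

$$\exists g^*\in G(x^*),\quad \langle g^*,y-x^*\rangle\ge0\quad\forall y\in D. \tag{1}$$

We denote its solution set by $S$. The problem is *non-stationary* if only approximations of $G$ and $D$ are available.

Classical methods for such problems use convexity or monotonicity and tie their parameters to the approximation errors; see, e.g., [1, 2]. Konnov showed that a penalty method needs neither monotonicity nor this concordance, first for single-valued mappings [3] and then for set-valued ones [4]. Assumption (A2) of [4] requires the approximations $G_k$ to approach $G$ near every point. We ask how large the sets $E_k$ on which this fails may be, when neither their position nor their size is known.

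Among Hausdorff contents, the answer is given by length. If the one-dimensional content of $E_k$ tends to zero and $G$ is a Kakutani mapping, the conclusion of [4, Theorem 2] holds for suitably selected solutions of the penalized problems (Theorem 2). Errors confined to shrinking neighborhoods of one segment already defeat every deterministic method (Theorem 3). The constant in our error bound is optimal for $n=1$ and within 8% of optimal for $n\ge2$ (Theorem 4). For bounded problems we then find the critical Sobolev exponent when $n\ge3$ (Theorem 5). When $n\ge2$, we also exhibit a class of errors that separates the single-valued setting from the set-valued one (Theorem 6). These results concern what can be recovered from the data, and we make no claim about computational cost.

We know of no earlier results of this kind for variational inequalities, but several ingredients have predecessors. Under uniformly small perturbations some component of the fixed point set is stable [5], although no single point need be. Pairing topological defects at least cost is used for harmonic maps [6] and in error correction [7], and thin tubes joining defects also appear in [6]. On the line, our selection problem reduces to Kolyada's density problem [8], studied by Szenes [9] and solved by Kurka [10]; our factor 2 corresponds to Kolyada's bound $1/4$. Theorem 3 is in the spirit of Bakushinskii's veto [11]. The exponent $n-1$ is familiar from the degree theory of Sobolev mappings [12], and nested sets of nonzero index are used in [13].

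## 2 Preliminary Properties

We write $B(x,\rho)$ for a closed ball, $[x,y]$ for a segment, $I$ for the identity mapping, and $\pi_X$ for the projection onto a convex closed set $X$. A *K-mapping* is an upper semicontinuous mapping with nonempty convex compact values. For a bounded open set $U$, $\deg(F,U)$ is the Brouwer degree of $F$ at zero. Its use presupposes that $F\neq0$ on $\partial U$.

A *gauge* is a non-decreasing function $h:[0,\infty)\to[0,\infty)$ that vanishes exactly at zero. Its *Hausdorff content* is

$$\ell_h(E)=\inf\Big\{\sum_i h(\operatorname{diam}A_i)\ \Big|\ E\subseteq\bigcup_iA_i\Big\},$$

where the covers are countable and consist of bounded sets. For $h(t)=t$ we write $\ell(E)$. On the line, $\ell$ is the outer Lebesgue measure.

A *configuration* is a set $\Lambda=(-\infty,b_0)\cup(a_1,b_1)\cup\dots\cup(a_s,b_s)$ with $b_0<a_1<b_1<\dots<b_s$ and $s\geq0$. We call an endpoint $a$ of $\Lambda$ *$\delta$-balanced* if, for every $\omega>0$, both $\Lambda$ and its complement occupy at least the fraction $\delta$ of $[a-\omega,a+\omega]$. The next statement is the main theorem of [10] combined with [9, Proposition 2].

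**Proposition 1** *Let $\delta_*=0.268486\ldots$ be the real root of $8\delta^3+8\delta^2+\delta=1$. If $\delta<\delta_*$, every configuration has a $\delta$-balanced endpoint. If $\delta>\delta_*$, some configuration has none.*

We set

$$c_1=1/(2\delta_*)=1.8622\ldots,\qquad c_n=2\quad\text{for }n\ge2.$$

We also need the following standard form of the Hex theorem [14].

**Proposition 2** *If a square is covered by two relatively open sets, then the first contains a connected set joining the left and right sides, or the second contains one joining the top and bottom.*

## 3 Existence of Robust Solutions

We first find a zero of a mapping that cannot be moved far by changes on a short set.

**Proposition 3** *Let $F:\mathbb R^n\to\mathbb R^n$ be continuous, with $F-I$ bounded. Then $F$ has a zero $x^*$ such that, for every $\rho>0$ and every continuous $H:B(x^*,\rho)\to\mathbb R^n\setminus\{0\}$, the set*

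$$M=\{x\in B(x^*,\rho)\mid 0\in[F(x),H(x)]\}$$

*satisfies $\rho\le c_n\ell(M)$.*

*Proof* By smoothing and Sard's theorem, there are smooth mappings $F_j$ with $\sup\|F_j-F\|\le1/j$ for which zero is a regular value. Their zero sets $Z_j$ lie in a common ball. The degree on a large ball is one, so each $Z_j$ is finite and has odd cardinality.

Let $n\ge2$. Partition $Z_j$ into pairs and one remaining point $x^j$ so that the sum of the distances within pairs is minimal among all such partitions. Passing to a subsequence, we have $x^j\to x^*$ and $F(x^*)=0$.

Put $B=B(x^*,\rho)$ and suppose that $2\ell(M)<\rho$. The compact set $M$ has a finite open cover $\{U_i\}$ with total diameter $L<\rho/2$. Merging two intersecting sets does not increase the total diameter, so we may assume that the $U_i$ are disjoint. Call $U_i$ *inner* if $U_i\subseteq B$, and let $L_1$ be the total diameter of the inner sets.

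The boundary of an inner set lies in $B\setminus M$, hence $\deg(F,U_i)=\deg(H,U_i)=0$. Also, $F$ has no zeros on the compact set $B\setminus\bigcup U_i$. Therefore, for large $j$, we have $Z_j\cap B\subseteq\bigcup U_i$, and each inner set contains an even number of points of $Z_j$.

We claim that some $b\in Z_j$ outside the inner sets satisfies

$$\|x^j-b\|\le2L_1. \tag{2}$$

We may assume that $x^j$ lies in an inner set. Form a multigraph with one vertex for each inner set and one extra vertex for the rest of the space, and take the pairs as its edges. The vertex containing $x^j$ has odd degree, and all other inner vertices have even degree. Hence a simple path joins the vertex of $x^j$ to the extra vertex.

Write the edges of this path as $\{a_0,b_1\},\dots,\{a_{s-1},b_s\}$ and put $b_0=x^j$. For $i<s$, the distinct points $a_i,b_i$ lie in one inner set, and these $s$ sets are different. Replacing the edges of the path by $\{b_0,a_0\},\dots,\{b_{s-1},a_{s-1}\}$ gives another partition, with remaining point $b_s$. By minimality,

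$$\sum_{i<s}\|a_i-b_{i+1}\|\le\sum_{i<s}\|b_i-a_i\|\le L_1 .$$

This proves (2) with $b=b_s$.

The point $b$ lies outside $B$ or in a set $U_i$ that is not contained in $B$. Thus $\|b-x^*\|\ge\rho-(L-L_1)$, and (2) gives $\rho\le\|x^j-x^*\|+2L$. This is false for large $j$.

Now let $n=1$, and take $\delta_j<\delta_*$ with $\delta_j\to\delta_*$. Let $x^j$ be a $\delta_j$-balanced endpoint of the configuration $\{F_j<0\}$, and again let $x^j\to x^*$ along a subsequence. The function $H$ has constant sign. If it is positive, then $M=B\cap\{F\le0\}$. For every $\varepsilon>0$ we eventually have $\{F_j<0\}\subseteq\{F\le\varepsilon\}$, so $B\cap\{F\le\varepsilon\}$ has measure at least $2\delta_*\rho$. Letting $\varepsilon\to0$ gives $\ell(M)\ge2\delta_*\rho$. If $H$ is negative, we use the sets $\{F_j\geq0\}$ instead. □

Next we consider the mixed problem of finding $x^*\in X$ such that

$$\exists g^*\in G(x^*),\quad\langle g^*,y-x^*\rangle+f(y)-f(x^*)\ge0\quad\forall y\in X, \tag{3}$$

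under the following assumption.

**(H)** $X$ is nonempty, convex and compact, $f:X\to\mathbb R$ is convex and lower semicontinuous, and $G$ is a K-mapping on $X$.

The function

$$\Phi(x,y)=\max_{g\in G(x)}\langle g,y-x\rangle+f(y)-f(x)$$

is upper semicontinuous in $x$, convex in $y$, and zero for $y=x$. By the minimax theorem, $x$ solves (3) if and only if $\Phi(x,y)\ge0$ for all $y\in X$. The solution set $X^*$ is therefore closed, and it is nonempty by [4, Proposition 2].

We call $x^*\in X^*$ *robust* if, for every $\rho>0$ and every continuous $T:X\cap B(x^*,\rho)\to X$ without fixed points,

$$\rho\le c_n\,\ell\big(\{x\in X\cap B(x^*,\rho)\mid\Phi(x,T(x))\ge0\}\big). \tag{4}$$

**Theorem 1** *If **(H)** holds, then problem (3) has a robust solution.*

*Proof* The relatively open sets $\{x\mid\Phi(x,y)<0\}$, $y\in X$, cover $X\setminus X^*$. A partition of unity and the convexity of $\Phi(x,\cdot)$ give a continuous mapping $y:X\setminus X^*\to X$ with $\Phi(x,y(x))<0$. Put $Q(x)=x$ on $X^*$ and

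$$Q(x)=x+\min\{1,\operatorname{dist}(x,X^*)\}\,(y(x)-x)$$

elsewhere. Then $Q:X\to X$ is continuous and $\Phi(x,Q(x))<0$ outside $X^*$. Hence $X^*$ is the zero set of $F=I-Q\circ\pi_X$. Take $x^*$ from Proposition 3.

Given $\rho$ and $T$, the mapping $H=I-T\circ\pi_X$ is defined on $B(x^*,\rho)$ and has no zeros. If $0\in[F(x),H(x)]$, then $x\in[Q(\pi_Xx),T(\pi_Xx)]\subseteq X$, so $x\in[Q(x),T(x)]$. If in addition $\Phi(x,T(x))<0$, then $x\notin X^*$, so $\Phi(x,Q(x))<0$. Convexity then gives $\Phi(x,x)<0$, which is impossible. Thus $M$ is contained in the set in (4). □

*Remark 1* Taking $f=0$ and $G=I-Q$ gives a quantitative form of Brouwer's theorem. Every continuous $Q:X\to X$ has a fixed point $x^*$ such that every continuous $T:X\to X$ has a fixed point within distance $2\ell(\{Q\ne T\})$ of $x^*$.

## 4 Penalty Method

Let $D=V\cap W$ be nonempty, where $V$ and $W$ are convex and closed, and let $G$ be a K-mapping on $V$. The *data* at step $k$ are a set $V_k$, a mapping $G_k$, and a penalty function $P_k$. We keep the assumptions of [4] on the constraints.

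**(A1)** The sets $V_k$ are nonempty, convex and closed. Every point of $V$ is a limit of points $v^k\in V_k$, and all limit points of sequences $v^k\in V_k$ lie in $V$.

**(B1)** The functions $P_k:V_k\to[0,\infty)$ are convex and lower semicontinuous.

**(B2)** If $v^k\in V_k$, $v^k\to w$ and $P_k(v^k)\to0$ along a subsequence, then $w\in W$.

**(B3)** Every $w\in D$ is a limit of points $w^k\in V_k$ with $P_k(w^k)=0$.

The conditions on the mappings are imposed only outside certain *error sets* $E_k\subseteq\mathbb R^n$, which are not part of the data.

**(A2′)** Each $G_k$ is a K-mapping on $V_k$. If $u^k\in V_k\setminus E_k$, $u^k\to u$ and $g^k\in G_k(u^k)$ along a subsequence, then these $g^k$ are bounded and their limit points lie in $G(u)$.

**(C2′)** There is $\bar v\in D$ such that $\liminf\langle g^k,v^k-u^k\rangle<0$ whenever $u^k\in V_k\setminus E_k$, $v^k\in V_k$ and $g^k\in G_k(u^k)$ for all large $k$, with $v^k\to\bar v$ and $\|u^k\|\to\infty$.

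These follow from (A2) and (C2) of [4], respectively. Condition (C1) of [4] will not be needed.

The auxiliary problem of [4] is to find $x^k\in V_k$ such that

$$\exists g^k\in G_k(x^k),\quad\langle g^k,v-x^k\rangle+\tau_k[P_k(v)-P_k(x^k)]\ge0\quad\forall v\in V_k. \tag{5}$$

Choose any positive sequences $\tau_k\to\infty$ and $R_k\to\infty$ such that the sets $X_k=V_k\cap B(0,R_k)$ are nonempty. The *robust penalty method* takes for $x^k$ a robust solution of (5) with $V_k$ replaced by $X_k$. Such a point exists by Theorem 1. By convexity, it solves (5) itself whenever $\|x^k\|<R_k$.

**Theorem 2** *Suppose that **(A1)**, **(A2′)**, **(B1)–(B3)** and **(C2′)** hold and that $\bar\ell=\limsup\ell(E_k)$ is finite. Then the sequence $\{x^k\}$ of the robust penalty method has limit points, and each limit point $\bar x$ satisfies*

$$\operatorname{dist}(\bar x,S)\le c_n\bar\ell. \tag{6}$$

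*In particular, if $\ell(E_k)\to0$, all the limit points solve GVI (1).*

*Proof* Fix $\rho>c_n\bar\ell$. Suppose that $T_k:X_k\cap B(x^k,\rho)\to X_k$ is continuous, has no fixed points, and satisfies $P_k\circ T_k=0$. For large $k$, the set in (4) cannot be contained in $E_k$. Hence there are $u^k\in(X_k\cap B(x^k,\rho))\setminus E_k$ and $g^k\in G_k(u^k)$ with

$$\langle g^k,T_k(u^k)-u^k\rangle\ge\tau_kP_k(u^k)\ge0. \tag{7}$$

If $\|x^k\|\to\infty$, we can take $T_k\equiv v^k$ for large $k$, where $v^k\to\bar v$ is given by **(B3)**. Then (7) contradicts **(C2′)**. So limit points exist.

Let $x^k\to\bar x$ along a subsequence, and suppose that $B'=B(\bar x,\rho')$ misses $S$ for some $\rho'>\rho$. By the minimax theorem, the open sets

$$O_w=\mathbb R^n\setminus\Big\{x\in D\ \Big|\ \max_{g\in G(x)}\langle g,w-x\rangle\ge0\Big\},\qquad w\in D,$$

cover $B'$. Choose a finite subcover $\{O_{w_i}\}$ and a subordinate partition of unity $\{\theta_i\}$ on $B'$. The mapping $T=\sum\theta_iw_i$ takes values in $D$, and

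$$\langle g,T(x)-x\rangle<0\quad\forall x\in B'\cap D,\ \forall g\in G(x). \tag{8}$$

In particular, $T$ has no fixed points.

Take $w_i^k\to w_i$ from **(B3)** and put $T_k=\sum\theta_iw_i^k$. Then $P_k\circ T_k=0$ by **(B1)**, and $T_k\to T$ uniformly on $B'$. For large $k$ in our subsequence, $B(x^k,\rho)\subseteq B'$, and $T_k$ maps into $X_k$ without fixed points. Thus (7) applies.

By **(A1)** and **(A2′)**, along a further subsequence we have $u^k\to u\in V\cap B'$ and $g^k\to g\in G(u)$. Since $\tau_k\to\infty$, (7) gives $P_k(u^k)\to0$, so $u\in D$ by **(B2)**. It also gives $\langle g,T(u)-u\rangle\ge0$, contrary to (8). As $\rho'>\rho>c_n\bar\ell$ were arbitrary, (6) follows. The last assertion holds because $S$ is closed. □

*Remark 2* A selection rule is necessary, since an error on a tiny ball can create a solution of (5) far from $S$. The convexity of the values of $G$, which [4, Theorem 2] does not require, cannot be dropped either. On the unit ball, let $G(x)=x/\|x\|$ for $x\ne0$, and let $G(0)$ be the unit sphere. Then $G_k(x)=x/\max\{\|x\|,1/k\}$ satisfies **(A2′)** with $E_k=B(0,1/k)$, but $S$ is empty.

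## 5 Lower Bounds for Arbitrary Methods

By a *method* we mean any deterministic rule that assigns a point $x^k$ to the data of the first $k$ steps. An *instance* consists of a problem (1), its data, and its error sets. A method *converges* on an instance if $\{x^k\}$ has limit points and all of them lie in $S$.

All our counterexamples have *exact constraints*: $V_k=V=D$ is compact, $W=\mathbb R^n$, and $P_k=0$. Then **(A1)**, **(B1)–(B3)** and **(C2′)** hold automatically. Let $e$ be the first coordinate vector and put $J=[0,e]$.

**Theorem 3** *For every method there is an instance with exact constraints and $D=B(0,3)$ on which it does not converge, and such that:*

(i) *$G$ and $G_k$ are smooth, single-valued and equal to $I$ outside $B(0,2)$, and $S$ is a singleton;*

(ii) *$G_k=G$ outside the $r_k$-neighborhood $E_k$ of $J$, where $r_k\to0$;*

(iii) *if $n\ge3$, then $\|G_k-G\|_{W^{1,n-1}(\mathbb R^n)}\to0$.*

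*Proof* Choose smooth functions $\chi_j:\mathbb R^n\to[0,1]$ that are supported in the $1/j$-neighborhood of $J$ and equal one on a convex open set $U_j\supset J$. For $n\ge3$ we can arrange that $\|\chi_j\|_{W^{1,n-1}}\to0$. Indeed, take the product of a cut-off function in the first variable and one in the other $n-1$ variables. The second factor can have arbitrarily small $W^{1,n-1}$ norm, because a point has zero $d$-capacity in $\mathbb R^d$ for $d\ge2$.

Let $\Theta_j$ be a diffeomorphism of $\mathbb R^n$ that equals $I$ outside a compact subset of $U_j$ and satisfies $\Theta_j(e)=0$. For $\varepsilon_j\in(0,1)$ put

$$\Gamma_j=(1-\chi_j+\varepsilon_j\chi_j)\Theta_j .$$

The only zero of $\Gamma_j$ is $e$, and $\Gamma_j=I$ on $\partial D$. So $e$ is the only solution of (1) for $G=\Gamma_j$. Moreover,

$$\Gamma_j-I=-\chi_jI+\varepsilon_j\chi_j\Theta_j.$$

For $n\geq3$, this tends to zero in $W^{1,n-1}$ if the $\varepsilon_j$ are small enough.

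Suppose that a method converges on all instances with properties (i)–(iii). We construct $0=k_0<k_1<\dots$ and put $G_k=\Gamma_j$ for $k_{j-1}<k\le k_j$. Given $k_{j-1}$, consider the data that continue with $\Gamma_j$ forever. They satisfy (i)–(iii) with $G=\Gamma_j$. Hence the method gives $\|x^{k_j}-e\|<1/j$ at some step $k_j>k_{j-1}$.

The resulting infinite sequence satisfies (i)–(iii) with $G=I$ and $S=\{0\}$. However, $e$ is a limit point of $\{x^k\}$, a contradiction. □

**Corollary 1** *Let $h$ be a gauge. There is a method that converges on all instances satisfying **(A1)**, **(A2′)**, **(B1)–(B3)**, **(C2′)** and $\ell_h(E_k)\to0$ if and only if*

$$\liminf_{t\searrow0}h(t)/t>0 .$$

*Proof* Let $h(t)\ge ct$ on $(0,t_0]$, with $c>0$. A cover with $\sum h(\operatorname{diam}A_i)<h(t_0)$ uses only sets of diameter less than $t_0$. Thus $\ell_h(E_k)\to0$ implies $\ell(E_k)\to0$, and Theorem 2 applies.

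Conversely, the $t/4$-neighborhood of $J$ is covered by at most $2/t+2$ balls of diameter $t$. If the lower limit is zero, the sets in Theorem 3 therefore satisfy $\ell_h(E_k)\to0$. □

We now turn to the constant in (6).

**Theorem 4** *Let $n\ge1$ and $0\le c<c_1$. No method satisfies the conclusion of Theorem 2 with $c$ in place of $c_n$ on all instances, even for continuous single-valued mappings and exact constraints.*

*Proof* Take $\delta>\delta_*$ with $2\delta c<1$, and a configuration $\Lambda$ with no $\delta$-balanced endpoint. For each endpoint $a$, fix an interval $Y_a=[a-\omega_a,a+\omega_a]$ on which balance fails. Let $\varphi$ be a continuous function that is negative on $\Lambda$, zero at its endpoints, and positive elsewhere. Let $D=[-R,R]^n$, where $(-R,R)$ contains all the $Y_a$, and use the constant data

$$G_k(x)=G^0(x)=(\varphi(x_1),x_2,\dots,x_n).$$

For any continuous mapping that equals $G^0$ on $\partial D$, the solutions of (1) are its zeros in $D$.

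Suppose that a method has the stated property. Taking $G=G^0$ and $E_k=\varnothing$, we see that it has a limit point $ae$, where $a$ is an endpoint of $\Lambda$. For a suitable sign $\sigma$, the set $N=\{t\in Y_a\mid\sigma\varphi(t)\le0\}$ is a finite union of intervals and points of total length less than $2\delta\omega_a$. Take an open neighborhood $E$ of $Ne$ in the interior of $D$ with $\ell(E)<2\delta\omega_a$. Take also a continuous $\psi\ge0$ that vanishes outside $E$ and satisfies $\psi(te)>|\varphi(t)|$ for $t\in N$.

The same data satisfy **(A2′)** for $G=G^0+\sigma\psi e$ with $E_k=E$. All zeros of this mapping lie on the first axis, and none lies in $Y_ae$. Hence $\operatorname{dist}(ae,S)\ge\omega_a>c\,\ell(E)$, a contradiction. □

Thus the best constant equals $c_1$ for $n=1$ and lies in $[c_1,2]$ for $n\ge2$. We do not determine it in the latter case.

## 6 Accuracy Estimates for Sobolev Errors

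We need a known comparison between capacity and content (cf. [15, Chapter 5]), whose short proof we include. The constants $C,C'$ depend only on $n$ and $p$.

**Proposition 4** *Let $n\geq3$ and $n-1<p<n$. If $u\in W^{1,p}(\mathbb R^n;\mathbb R^n)$ is continuous and $t>0$, then*

$$\ell(\{\|u\|\ge t\})\le C\big(\|\nabla u\|_{L^p}/t\big)^{p/(n-p)}. \tag{9}$$

*Proof* We may assume that $\eta=\|\nabla u\|_{L^p}>0$. Put $\mu(x,r)=\eta^{-p}\int_{B(x,r)}\|\nabla u\|^p$, so that $\mu\le1$. Let $s>0$, and suppose that $\mu(x,r)\le r/s$ for all $r>0$. The mean of $u$ over $B(x,r)$ tends to $u(x)$ as $r\to0$ and to zero as $r\to\infty$. Applying the Poincaré inequality at the radii $2^is$, we obtain

$$\|u(x)\|\le C\eta s^{1-n/p}\sum_{i\in\mathbb Z}2^{i(1-n/p)}\min\{1,2^{i/p}\}=C'\eta s^{1-n/p}.$$

The series converges because $n-1<p<n$. Choose $s$ so that the right-hand side equals $t/2$. Then each $x$ with $\|u(x)\|\ge t$ has a radius $r<s\mu(x,r)\le s$. The $5r$-covering lemma gives $\ell(\{\|u\|\ge t\})\le10s$, which is (9). □

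**Theorem 5** *Let $n\ge3$ and $1\le p<n$. Consider the instances in which **(A1)** and **(B1)–(B3)** hold, the sets $V_k$ lie in a common ball, $G_k,G:\mathbb R^n\to\mathbb R^n$ are continuous, and $\|G_k-G\|_{W^{1,p}}$ is finite and tends to zero. Put $\eta_k=\|\nabla(G_k-G)\|_{L^p}$.*

(i) *If $p>n-1$, the robust penalty method converges on all these instances. If $p\le n-1$, no method does.*

(ii) *Let $p>n-1$, let the constraints be exact with $X_k=D$, and suppose that $\|x-\pi_D(x-G(x))\|\ge\varkappa\operatorname{dist}(x,S)$ on $D$ for some $\varkappa>0$. Then the robust penalty method satisfies*

$$\operatorname{dist}(x^k,S)\le C(\eta_k/\varkappa)^{p/n}.$$

(iii) *For any given $k$, no method satisfies the bound in (ii) on all such instances with a larger exponent.*

*Proof* (i) For $p>n-1$, put $E_k=\{\|G_k-G\|>\sqrt{\eta_k}\}$. Then **(A2′)** holds, **(C2′)** is vacuous, and $\ell(E_k)\to0$ by (9). So Theorem 2 applies. For $p\le n-1$, use Theorem 3 and Hölder's inequality.

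(ii) Let $\rho=\operatorname{dist}(x^k,S)/2>0$ and $T(x)=\pi_D(x-G(x))$. On $D\cap B(x^k,\rho)$ we have

$$\|T(x)-x\|\ge\varkappa\rho,\qquad\langle G(x),T(x)-x\rangle\le-\|T(x)-x\|^2.$$

Hence $\langle G_k(x),T(x)-x\rangle\ge0$ implies $\|G_k(x)-G(x)\|\ge\varkappa\rho$. By (4) and (9),

$$\rho\le2C\big(\eta_k/(\varkappa\rho)\big)^{p/(n-p)},$$

and the estimate follows.

(iii) Let $D=B(0,3)$ and $G_1=\dots=G_k=I$. Since $G=I$ is possible, the bound forces $x^k=0$. But the data may also continue with the limit mapping $G(x)=r\Theta_1(x/r)$, where $0<r<1/2$ and $\Theta_1$ is as in the proof of Theorem 3. Then $S=\{re\}$ and $x-G(x)\in D$ for all $x$. So the assumption in (ii) holds with $1/\varkappa$ equal to the Lipschitz constant of $\Theta_1^{-1}$. Here $\operatorname{dist}(x^k,S)=r$, while $\eta_k$ is a fixed multiple of $r^{n/p}$. It remains to let $r\to0$. □

*Remark 3* The failure for $p\le n-1$ is caused by the lack of concordance. Suppose that bounds $\varepsilon_k\geq\|G_k-G\|_{L^p}$ with $\varepsilon_k\to0$ are known. Averaging $G_k$ over balls of radii $r_k\to0$ such that $\varepsilon_kr_k^{-n/p}\to0$ then restores locally uniform convergence, for every $p\ge1$.

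## 7 Error Sets with Small Components

The error sets in Theorem 3 are thin, but they contain a long connected piece. We finally consider the opposite situation.

**(E)** The mappings $G_k,G$ are K-mappings on $\mathbb R^n$, and the implication in **(A2′)** holds for all $u^k\in\mathbb R^n\setminus E_k$. The sets $E_k$ are open, and the supremum of the diameters of their connected components tends to zero.

Such sets may have full measure. An example is the complement of a fine grid of hypersurfaces whose position is unknown.

**Theorem 6** *Let $n\ge2$. Consider the instances with bounded $D$ that satisfy **(A1)**, **(B1)–(B3)** and **(E)**.*

(i) *No method converges on all of them, even if the constraints are exact and each $G_k$ is single-valued.*

(ii) *For any positive $\tau_k\to\infty$, there is a method that converges on all of them in which both $G_k$ and $G$ are single-valued. On these instances its iterates are bounded and solve (5) for large $k$.*

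*Proof* (i) Let $D$ be a ball containing a non-degenerate simplex with vertices $v_0,\dots,v_n$, and let $\Delta_i$ be the facet opposite $v_i$. Take the standard (Kuhn) triangulation of $\mathbb R^n$ with vertices $z/k$, $z\in\mathbb Z^n$. Give $z/k$ the color $z_1+\dots+z_n \pmod{n+1}$. Every $n$-simplex then has exactly one vertex of each color.

Let $Q_k$ be the piecewise affine mapping that sends the vertices of color $i$ to $v_i$, and put $G_k=I-Q_k$. Fix $i$, and let $E_k$ be the union of the open stars of the vertices of color $i$. These stars are disjoint and have diameter at most $2\sqrt n/k$. Outside $E_k$ we have $Q_k(x)\in\Delta_i$.

So **(E)** holds for $G(x)=x-\Delta_i$, whose solution set is $\Delta_i$. The data do not depend on $i$. A method converging on all $n+1$ instances would have a limit point in $\bigcap_i\Delta_i$, which is empty.

(ii) Let $\pi_k(z)$ minimize $\tau_kP_k(y)+\frac12\|y-z\|^2$ over $y\in V_k$. For $w^k\to\pi_D(z)$ from **(B3)** we have

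$$\tau_kP_k(\pi_k(z))+\tfrac12\|\pi_k(z)-z\|^2\le\tfrac12\|w^k-z\|^2.$$

By **(A1)** and **(B2)**, it follows that $\pi_k(z)\to\pi_D(z)$. The convergence is locally uniform, because the $\pi_k$ are nonexpansive. The zeros of

$$F_k(x)=x-\pi_k(x-G_k(x)),\qquad F(x)=x-\pi_D(x-G(x))$$

are the solutions of (5) and (1), respectively. The mapping $F$ has degree one on large balls. By **(E)**, for every ball $B$,

$$\sup_{B\setminus E_k}\|F_k-F\|\to0. \tag{10}$$

A *test of level $m$* is a triple $(U,q,r)$, where $U$ is a finite union of open balls with rational centers and radii, $q$ is a polynomial mapping with rational coefficients, and $r\in(0,1/m]$ is rational. Writing $U^+=\{x\mid\operatorname{dist}(x,U)<3r\}$, we require that

$$\|q\|\le1/m\ \text{ on }U^+,\qquad\|q\|>r\ \text{ on }U^+\setminus U,\qquad\deg(q,U)\ne0 .$$

A continuous mapping $H$ *passes* the test if all components of the open set

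$$A(H)=\{x\in U^+\mid\|H(x)-q(x)\|>r\}$$

have diameter at most $r$. We establish three properties.

(a) *If $H$ passes a test of level $m$, then $\deg(H,\Omega)\ne0$ for some open $\Omega\subseteq U^+$, and each point of $\overline{U^+}$ is within $3/m$ of a point where $\|H\|\le2/m$.*

Let $\Omega$ be the union of $U$ and the components of $A(H)$ that meet $U$. Its boundary lies in $U^+$ and misses both $U$ and $A(H)$. Hence $\|H-q\|\le r<\|q\|$ on $\partial\Omega$, and $\deg(H,\Omega)=\deg(q,\Omega)=\deg(q,U)$. Next, every point of $U^+$ is an end of a segment of length $2r$ in $U^+$. This segment is not contained in $A(H)$, which gives the second assertion.

(b) *If $\deg(H,\Omega)\ne0$, then for each $m$ there is a test of level $m$ with $U^+\subseteq\Omega$ that $H$ passes. For $H=F$, it can be chosen so that $F_k$ passes it for all large $k$.*

Let $U$ be a finite union of rational balls that covers the zeros of $H$ in $\Omega$ and has its closure in $\Omega'=\{x\in\Omega\mid\|H(x)\|<1/(2m)\}$. For small rational $r$ we have $U^+\subseteq\Omega'$ and $\|H\|>2r$ on $\overline\Omega\setminus U$. Any rational polynomial mapping $q$ with $\|H-q\|\le r/2$ on $U^+$ gives a test with $A(H)=\varnothing$. If $H=F$, then (10) gives $A(F_k)\subseteq E_k$ for large $k$, and **(E)** applies.

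(c) *If infinitely many $F_k$ pass a given test, then $F$ passes it.*

Otherwise $A(F)$ contains a smooth simple arc whose ends are more than $r$ apart. Since $n\ge2$, we can widen the arc to a homeomorphic image $\Sigma\subset A(F)$ of a square whose left and right sides are more than $r$ apart. By compactness and (10), $\Sigma\subseteq A(F_k)\cup E_k$ for large $k$. The top and bottom of $\Sigma$ are a positive distance apart, so for large $k$ no connected subset of $E_k$ joins them. By Proposition 2, a connected subset of $A(F_k)$ joins the other two sides. Thus $F_k$ fails the test for all large $k$, a contradiction.

We now define the method. Fix an enumeration of the tests of each level. Let $t_1(k)$ be the first test of level one that $F_k$ passes; if there is none, put $x^k=0$. Let $t_{m+1}(k)$ be the first test of level $m+1$ that $F_k$ passes and whose set $U^+$ is contained in that of $t_m(k)$. It exists by (a) and (b). Take $x^k$ in the intersection of the nested compact sets $\overline{U^+}$. Then $F_k(x^k)=0$ by (a).

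By (b), $t_1(k)$ exists for large $k$ and takes only finitely many values. So $\{x^k\}$ is bounded. Let $x^k\to\bar x$ along a subsequence. We show by induction that, for each $m$, the test $t_m(k)$ is constant along a further subsequence. This is clear for $m=1$. If $t_m(k)$ is constant, then $F$ passes this test by (c). By (a) and (b), one fixed test is a candidate for $t_{m+1}(k)$ for all large $k$ in the subsequence. Hence $t_{m+1}(k)$ takes finitely many values there, which completes the induction.

Thus, for every $m$, the point $\bar x$ lies in the set $\overline{U^+}$ of a test of level $m$, and $F$ passes this test by (c). By (a), $F(\bar x)=0$, that is, $\bar x\in S$. □
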